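# SHARP LIMITS FOR THE INTERMEDIATE NEWTON-KANTOROVICH METHOD WITH TERMWISE SPLITTINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intermediate Newton-Kantorovich method for $F(x)+G(x)=0$ updates $F'$ and freezes $G'$. We consider termwise splittings in $\mathbb R^N$, that is, splittings in which corresponding second partial derivatives of $F$ and $G$ never have opposite signs. Kantorovich's condition $h\le 1/2$ on $F+G$ guarantees convergence for all such splittings if and only if the norm is a weighted $\ell_1$ norm. For each $\ell_p$ norm we find the order in $N$ of the best constant that can replace $1/2$, and for $1<p\le 3/2$ its exact asymptotics. For absolute norms we bound this constant from both sides by powers of the distortion from weighted $\ell_1$. These bounds are independent of the dimension, and their exponents are optimal.

**MSC 2010.** 65H10, 65J15, 49M15, 46B42.

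**Key words.** Intermediate Newton-Kantorovich method, Kantorovich condition, semilocal convergence, divergence, absolute norm.

## 1. INTRODUCTION

We consider the iterative solution of an equation

$$P(x)=F(x)+G(x)=0, \tag{1}$$

where $F$ and $G$ are Fréchet-differentiable on an open convex subset $D$ of a Banach space $X$ and take values in a Banach space $Y$. The intermediate Newton-Kantorovich method (INKM) is

$$x_{n+1}=x_n-A(x_n)^{-1}P(x_n),\qquad A(x)=F'(x)+G'(x_0)\qquad(n\ge0). \tag{2}$$

For a given $P$, the extreme splittings $G=0$ and $F=0$ give Newton's method and the modified Newton method. Assume that

$$\|P'(x_0)^{-1}\|\le\beta,\quad \|P'(x_0)^{-1}P(x_0)\|\le\eta,\quad \|P''(x)\|\le\gamma\ \ (x\in D),\quad \overline U(x_0,2\eta)\subset D, \tag{3}$$

where $\overline U$ denotes a closed ball. Both extreme methods converge under Kantorovich's condition $h=\beta\gamma\eta\le1/2$, see [7]. By a theorem of Dennis [5], convergence persists if the whole derivative is re-evaluated at arbitrarily chosen steps.

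(INKM) was studied by Uko and Velásquez Ossa [9] and by Argyros and Khattri [1]. The criteria in [1] treat $F$ and $G$ separately. They involve the Lipschitz constant $M$ of $P'(x_0)^{-1}F'$ and the center-Lipschitz constants $M_0$, $L_0$ of $P'(x_0)^{-1}F'$, $P'(x_0)^{-1}G'$ at $x_0$. The general theory of Newton-like methods [6, 10] gives convergence if

$$2\max\{K,\,M_0+L_0\}\,\eta\le1, \tag{4}$$

where $K$ is the Lipschitz constant of $P'(x_0)^{-1}P'$.

In [1], (INKM) is presented as lying between the two extreme methods, and its convergence criteria are compared with Kantorovich's condition for $P$. We ask how far these criteria can be improved towards a condition on $P$ alone. Some restriction on the splitting is needed, since any operator can be added to $F$ and subtracted from $G$. Let $X=Y=(\mathbb R^N,\|\cdot\|)$. We call the splitting *termwise* if $F,G\in C^2(D)$ and

$$\partial_j\partial_kF_i(x)\cdot\partial_j\partial_kG_i(x)\ge0\qquad(x\in D,\ 1\le i,j,k\le N). \tag{5}$$

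This holds when each equation is assigned to either $F$ or $G$. It also holds when each monomial of a quadratic system is so assigned.

Let $h^\star(X)$ be the supremum of the numbers $c$ such that (3), (5) and $\beta\gamma\eta\le c$ imply that (INKM) is well defined and converges to a solution of (1). With $e_1,\dots,e_N$ the coordinate vectors, put

$$d(X)=\max\Big\{\sum_i|x_i|\,\|e_i\|:\ \|x\|\le1\Big\}.$$

Then $d(X)\ge1$, with equality exactly for the weighted $\ell_1$ norms. A norm is *absolute* if it depends only on the moduli of the coordinates. We prove the following.

- If $d(X)=1$, then $h^\star(X)=1/2$. For every other norm, (INKM) diverges on a termwise splitting of a quadratic system with $h<1/2$ (Theorem 2.7).
- For every absolute norm, $\frac14d(X)^{-2}\le h^\star(X)\le C\,d(X)^{-1/2}$ with a universal constant $C$. Neither exponent can be improved (Theorem 2.8 and Remark 2.10).
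- The order of $h^\star(\ell_p^N)$ is $N^{-(2-2/p)}$ for $1\le p\le2$ and $N^{-(1/2+1/p)}$ for $2\le p\le\infty$. For $1<p\le3/2$ the leading constant is $1$ (Theorem 2.9).

In particular, the best constant in the Euclidean norm has order $1/N$, although it is $1/2$ for both extreme methods. All our counterexamples have $P'(x_0)=I$, so they also apply to the affine invariant form of Kantorovich's condition.

The use of random signs to separate a polynomial from its coefficientwise modulus is classical. We take it from work on the Bohr radius and on unconditional bases of polynomials [2, 4]. Theorem 2.8 is related in spirit to the characterizations of $L_1$ lattices by regular linear operators in [3]. We know of no earlier upper bound for $h^\star(X)$ below $1/2$.

Section 2 contains the lemmas, followed by the three theorems. Section 3 gives a system of two equations with $h=2/5$ on which (INKM) cycles.

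## 2. CONVERGENCE AND DIVERGENCE ANALYSIS OF (INKM)

We begin with the sufficient condition against which the counterexamples will be measured. It holds in arbitrary Banach spaces.

**LEMMA 2.1.** *Suppose that $\Gamma=P'(x_0)^{-1}$ exists, $\|\Gamma P(x_0)\|\le\eta$ and $\overline U(x_0,2\eta)\subset D$. Let $0<K\le\Lambda$ be such that, for $x,y\in D$ and $v\in X$,*

$$\|\Gamma(P'(x)-P'(y))\|\le K\|x-y\|, \tag{6}$$

$$\|\Gamma(F'(x)-F'(x_0))v\|+\|\Gamma(G'(x)-G'(x_0))v\|\le\Lambda\|x-x_0\|\,\|v\|. \tag{7}$$

*If*

$$\big(\Lambda+\sqrt{K\Lambda}\big)\eta\le1, \tag{8}$$

*then (INKM) is well defined and converges to a solution of (1) in $\overline U(x_0,2\eta)$.*

*Proof.* We may assume that $\eta=\|x_1-x_0\|>0$. Put

$$q(t)=\frac{(1-\Lambda t)^2-(1-\Lambda\eta)^2+K\Lambda\eta^2}{2\Lambda}.$$

By (8), $q$ has real zeros. The smaller one, $t^\star$, satisfies $\eta<t^\star\le1/\Lambda$ and $t^\star\le\eta+\sqrt{K/\Lambda}\,\eta\le2\eta$.

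Write $v_n=x_{n+1}-x_n$, $t_n=\sum_{k<n}\|v_k\|$ and $r_n=\Gamma P(x_n)$. We show by induction that

$$t_n<t^\star,\qquad\|r_n\|\le q(t_n)\qquad(n\ge1). \tag{9}$$

For $n=1$, (6) gives $\|r_1\|\le K\eta^2/2=q(\eta)$. Assume (9), and set

$$U_n=\Gamma(F'(x_n)-F'(x_0)),\qquad V_n=\Gamma(G'(x_n)-G'(x_0)).$$

Since $\|U_n\|\le\Lambda t_n<1$, the operator $\Gamma A(x_n)=I+U_n$ is invertible. By strict convexity of $q$,

$$\|v_n\|\le\frac{q(t_n)}{1-\Lambda t_n}=-\frac{q(t_n)}{q'(t_n)}<t^\star-t_n.$$

From $(I+U_n)v_n=-r_n$ and (6) we obtain

$$\|U_nv_n\|\ge\|v_n\|-\|r_n\|,\qquad\|r_{n+1}\|\le\|V_nv_n\|+\tfrac K2\|v_n\|^2.$$

Hence, by (7),

$$\|r_{n+1}\|\le\|r_n\|-(1-\Lambda t_n)\|v_n\|+\tfrac\Lambda2\|v_n\|^2\le q(t_{n+1}).$$

This proves (9). Thus $\sum\|v_n\|\le t^\star$, and $\{x_n\}$ converges. The limit solves (1), since $\|r_n\|\le2\|v_n\|\to0$. □

**Remark 2.2.** The choice $\Lambda=\max\{K,M_0+L_0\}$ is always admissible, so (4) implies (8). On the other hand, no criterion involving only $M_0\le M$, $L_0$ and $\eta$ can allow $2(M_0+L_0)\eta>1$. Indeed, in that case the sum of $F(t)=t-\eta-M_0t^2/2$ and $G(t)=-L_0t^2/2$ has no real zero.

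From now on $X=Y=(\mathbb R^N,\|\cdot\|)$. Conjugating $F$ and $G$ by an invertible diagonal matrix, and transporting the norm, preserves (2), (3) and (5). We therefore assume that $\|e_i\|=1$ for all $i$. With $d=d(X)$, this gives

$$\|x\|\le\|x\|_1\le d\,\|x\|. \tag{10}$$

Inequalities between vectors or matrices are entrywise. An absolute norm is monotone: $|x|\le|y|$ implies $\|x\|\le\|y\|$. In particular, it satisfies $\|x\|_\infty\le\|x\|$.

For a bilinear map $B(x,y)_i=\sum_{j,k}b_{ijk}x_jy_k$, let $B^+$, $B^-$ and $|B|$ have as coefficients the positive parts, negative parts and moduli of the $b_{ijk}$. Let $\chi(X)$ be the supremum of the norm of $|B|$ over all bilinear $B:X\times X\to X$ with $\|B\|\le1$.

**LEMMA 2.3.** *If the norm is absolute, then $\chi=\chi(X)$ satisfies*

$$h^\star(X)\ge\frac1{\chi+1+\sqrt{\chi+1}}\qquad\text{and}\qquad\chi\le d^2. \tag{11}$$

*Moreover, $\chi(\ell_p^N)\le\sqrt3\,N^{1/2+1/p}$ for $2\le p\le\infty$.*

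*Proof.* By (5), $F''(x)-G''(x)$ and $P''(x)$ have the same coefficients up to sign. Hence $\|F''(x)-G''(x)\|\le\chi\gamma$. Since $\|a\|+\|b\|\le\|a+b\|+\|a-b\|$, we get

$$\|F''(x)(w,v)\|+\|G''(x)(w,v)\|\le(\chi+1)\gamma\|w\|\,\|v\|.$$

Integration along segments gives (6) and (7) with $K=\beta\gamma$ and $\Lambda=(\chi+1)K$. Lemma 2.1 now yields the first inequality in (11). The second follows from (10) and

$$\big\||B|(x,y)\big\|\le\sum_{j,k}|x_j||y_k|\,\|B(e_j,e_k)\|\le\|B\|\,\|x\|_1\|y\|_1.$$

Let $X=\ell_p^N$, and let $p'$ be the conjugate exponent. Each row of a matrix $T$ has $\ell_{p'}$ norm at most $\|T\|$. So the matrix $|T|$ has norm at most $N^{1/p}\|T\|$. Let $\varepsilon y$ denote $y$ with its coordinates multiplied by independent random signs. The Cauchy-Schwarz and Khintchine inequalities give $\sum_k|a_k|\le\sqrt{3N}\,\mathbb E|\sum_k\varepsilon_ka_k|$, and therefore

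$$|B|(\cdot,|y|)\le\sqrt{3N}\ \mathbb E\,\big|B(\cdot,\varepsilon y)\big|.$$

Taking operator norms proves the last assertion. □

Our counterexamples have the form

$$F(x)=x-\eta u-\tfrac12B_F(x,x),\qquad G(x)=-\tfrac12B_G(x,x),\qquad x_0=0,\qquad D=X. \tag{12}$$

Here $\|u\|=1$, the bilinear maps $B_F$ and $B_G$ are symmetric, and no monomial occurs in the same component of both. Put $B=B_F+B_G$. Then (5) holds, $P'(x_0)=I$, and

$$h=\|B\|\eta,\qquad A(x)=I-B_F(x,\cdot).$$

The next two lemmas describe two ways in which (INKM) can fail on (12).

**LEMMA 2.4.** *Suppose that $B_F(u,u)=\mu u$ and $B_G(u,u)=-\nu u$, where $0<\nu<\mu$. Put $\lambda=\mu+\nu$, $\sigma=\mu-\nu$ and*

$$\eta_-=\frac1\lambda-\frac{\sigma}{2\lambda^2},\qquad\eta_+=\frac1\mu-\frac1{2\lambda}=\eta_-+\frac{\nu^2}{\mu\lambda^2}. \tag{13}$$

*For all but countably many $\eta\in(\eta_-,\eta_+)$, (INKM) applied to (12) is well defined and has no limit. In particular,*

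$$h^\star(X)\le\|B\|/\lambda. \tag{14}$$

*Inequality (14) also holds if $\mu=\nu>0$.*

*Proof.* We have $P(su)=(s-\eta-\sigma s^2/2)u$ and $A(su)u=(1-\mu s)u$. As long as the method is defined, it follows that $x_n=s_nu$, where $s_0=0$ and

$$s_{n+1}=\psi(s_n),\qquad\psi(s)=s-\frac{s-\eta-\sigma s^2/2}{1-\mu s}=\frac{\eta-\lambda s^2/2}{1-\mu s}. \tag{15}$$

For $s<1/\mu$, the inequality $\psi(s)<1/\mu$ is equivalent to $\eta+s-\lambda s^2/2<1/\mu$. This holds because $\eta<\eta_+$ and $s-\lambda s^2/2\le1/(2\lambda)$. So all $s_n$ are defined and less than $1/\mu$.

For $n\ge1$, $s_n$ is a rational function of $\eta$. It is not constant, since $s_n=\eta+O(\eta^2)$ as $\eta\to0$. The polynomial $\det A(su)$ equals $1$ at $s=0$, so $A(s_nu)$ is singular for only finitely many $\eta$. Likewise, $\psi(s_n)=s_n$ is equivalent to $(1-\sigma s_n)^2=1-2\sigma\eta$. This holds for only finitely many $\eta$, because $1-2\sigma\eta$ is not the square of a rational function. After discarding countably many $\eta$, the method is therefore well defined and no $s_n$ is a fixed point of $\psi$.

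Suppose that $s_n\to s$. Clearing the denominator in (15) and passing to the limit gives $\eta=s-\sigma s^2/2$, with $s\le1/\mu$. If $s=1/\mu$, then

$$\eta=\frac{\lambda}{2\mu^2}=\eta_++\frac{\nu^2}{2\lambda\mu^2},$$

which is excluded. The function $t-\sigma t^2/2$ increases for $t\le1/\mu$ and equals $\eta_-$ at $t=1/\lambda$. Hence $1/\lambda<s<1/\mu$, and

$$\psi(s)=s,\qquad\psi'(s)=-\frac{\nu s}{1-\mu s}<-1.$$

Since $s_n\ne s$, we get $|s_{n+1}-s|>|s_n-s|>0$ for all large $n$, a contradiction.

As $\eta_-<1/\lambda$, (14) follows. If $\mu=\nu$, replace $B_F$ by $(1+\epsilon)B_F$ and let $\epsilon\downarrow0$. □

**LEMMA 2.5.** *Let $B$ be a symmetric bilinear map, let $u\ge0$ be a unit vector, and put $W=B^+(u,\cdot)$. Suppose that $W^kz\ge\theta^kz$ for some $k\ge1$, $\theta>0$ and $z\ne0$ with $0\le z\le u$. Then $h^\star(X)\le\|B\|/\theta$.*

*Proof.* By the Perron-Frobenius theorem, $W$ has an eigenvalue $\rho\ge\theta$. Take $B_F=B^+$, $B_G=-B^-$ and $\eta=1/\rho$ in (12). Then $x_1=\eta u$, and $A(x_1)=I-\eta W$ is singular. If $B(u,u)\ne0$, the method thus breaks down at a point that is not a solution.

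If $B(u,u)=0$, note that $B^+(u,u)=Wu\ne0$. Apply the same argument with $(1+\epsilon)B^+$ in place of $B^+$, and let $\epsilon\downarrow0$. □

The last lemma supplies bilinear maps with a large positive part in any absolute norm, with bounds that do not involve $N$. For a set $J$ of indices, write $u_J=\sum_{i\in J}u_ie_i$ and $u(J)=\sum_{i\in J}u_i$.

**LEMMA 2.6.** *Let the norm be absolute, let $u\ge0$ be a unit vector, and let $0<\omega\le1$. Let $J,J'$ be nonempty sets of indices with $u_j\ge\omega/2$ on $J$ and $u_i\le\omega$ on $J'$. Then there is a symmetric bilinear map $T$, whose components outside $J'$ vanish, such that*

$$\|T\|\le21\,d^{3/2}\max\{\omega,1/d\}^{1/4},\qquad T^+(u,u_J)\ge\tfrac12\,u(J)^2\,u_{J'}. \tag{16}$$

*Proof.* Take independent random signs $\varepsilon_{ijk}$ for $i\in J'$ and $j\le k$ in $J$, and put $\varepsilon_{ikj}=\varepsilon_{ijk}$. Define

$$Z_i(x,y)=\frac1{3d}\sum_{j,k\in J}\varepsilon_{ijk}x_jy_k,\qquad T(x,y)=3d\sum_{i\in J'}u_iZ_i(x,y)\,e_i.$$

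Let $r=\lceil d\rceil\le2d$, and let $V$ be the set of vectors in $\{0,\pm1\}^J$ with at most $r$ nonzero entries. The convex hull of $V$ is $\{x\in\mathbb R^J:\|x\|_\infty\le1,\ \|x\|_1\le r\}$. It contains the restriction to $J$ of the unit ball of $X$, so it suffices to bound $T$ on $V\times V$.

By (10), $|J|\le2d/\omega$. Hence $|V|\,\omega^r\le(1+2\omega)^{|J|}\le e^{4d}$, and

$$\log|V|\le4d+2d\log(1/\omega)\le4d/\sqrt\omega. \tag{17}$$

Fix $x,y\in V$. The variables $Z_i=Z_i(x,y)$ are independent. Each is a linear combination of independent signs whose squared coefficients sum to at most $2r^2/(9d^2)\le1$. Thus $\mathbb Ee^{tZ_i}\le e^{t^2/2}$ for real $t$. Define $\tau>0$ and $S$ by

$$\tau^2=2\log(2d)+8d\sqrt\omega,\qquad S=\sum_{i\in J'}u_i\,(|Z_i|-\tau)_+.$$

Then

$$\mathbb E\,e^{\tau(|Z_i|-\tau)_+}\le1+e^{-\tau^2}\,\mathbb E\,e^{\tau|Z_i|}\le1+2e^{-\tau^2/2}\le1+1/d.$$

Since $u_i/\omega\le1$ on $J'$ and $u(J')\le d$, independence and Jensen's inequality give

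$$\mathbb E\,e^{\tau S/\omega}\le\prod_{i\in J'}(1+1/d)^{u_i/\omega}\le e^{1/\omega}.$$

By Markov's inequality, $2\log(2d)>1$ and (17),

$$\mathbb P(S>\tau)\le e^{(1-\tau^2)/\omega}<e^{-8d/\sqrt\omega}\le|V|^{-2}.$$

Some choice of signs therefore gives $S\le\tau$ for all $x,y\in V$. For these signs, monotonicity of the norm and (10) yield

$$\|T(x,y)\|\le3d\,(\tau\|u\|+S)\le6d\tau\qquad(x,y\in V).$$

As $\log(2d)\le2\sqrt d$, we have $\tau^2\le12\,d\max\{\omega,1/d\}^{1/2}$. This proves the first part of (16).

Finally, reverse all signs in each component $i$ for which $Z_i(u,u)<0$. This does not change $\|T\|$, because the norm is absolute. In every component the positive signs now carry at least half of $\sum_{j,k\in J}u_ju_k=u(J)^2$. This is the second part of (16). □

We can now prove the main results. The first makes no assumption on the norm.

**THEOREM 2.7.** *Let $X=(\mathbb R^N,\|\cdot\|)$.*

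*(a) If the norm is a weighted $\ell_1$ norm, then (INKM) converges to a solution of (1) whenever (3), (5) and $h\le1/2$ hold, and $h^\star(X)=1/2$.*

*(b) For every other norm there is a quadratic system (12) with $h<1/2$ on which (INKM) is well defined and has no limit. In this system $G$ contains at most one monomial from each equation. In particular, $h^\star(X)<1/2$.*

*Proof.* (a) After our normalization the norm is $\|\cdot\|_1$. By (5),

$$\|F''(x)(w,v)\|_1+\|G''(x)(w,v)\|_1\le\sum_{j,k}|w_j||v_k|\,\|P''(x)(e_j,e_k)\|_1\le\gamma\|w\|_1\|v\|_1.$$

So Lemma 2.1 applies with $\Lambda=K=\beta\gamma$. The map $P(x)=x-(\eta+x_1^2/2)e_1$ has $h=\eta$ and has no zero for $\eta>1/2$.

(b) Here $d>1$. After changing signs of coordinates, there is a unit vector $z$ with $\sum z_i=d$. Consider the inner product

$$\langle x,y\rangle=\Big(\sum_ix_i\Big)\Big(\sum_iy_i\Big)+\frac{d^2-1}2\sum_ix_iy_i.$$

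Let $u$ maximize $\langle x,x\rangle$ on the unit sphere of $X$. Since $\langle z,z\rangle>d^2>\langle e_i,e_i\rangle$, the support $J$ of $u$ has at least two elements. Rescale the inner product so that $\langle u,u\rangle=1$. Then $\langle x,x\rangle\le\|x\|^2$ for all $x$.

Put $f(x)=\langle x,u\rangle$, and let $a(x)$ be the distance from $x$ to the line $\mathbb Ru$ in this inner product. Since $f(x)^2+a(x)^2=\langle x,x\rangle$,

$$|f(x)|\le1-\tfrac12a(x)^2\qquad(\|x\|\le1). \tag{18}$$

For each $i\in J$ choose $j(i)\in J\setminus\{i\}$, and define

$$g_i(x)=\frac{x_{j(i)}}{u_{j(i)}}-\frac{x_i}{u_i},\qquad R(x,y)=\sum_{i\in J}u_i\,g_i(x)g_i(y)\,e_i.$$

Each $g_i$ vanishes at $u$. Hence there is $\delta>0$ with $\delta\|R(x,y)\|\le\frac12a(x)a(y)$ for all $x,y$. Put

$$B(x,y)=\tfrac12\big(f(x)\,y+f(y)\,x\big)-\delta R(x,y).$$

For $\|x\|,\|y\|\le1$, (18) gives

$$\|B(x,y)\|\le1-\tfrac14\big(a(x)^2+a(y)^2\big)+\tfrac12a(x)a(y)\le1.$$

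Also $B(u,u)=u$, so $\|B\|=1$. Now let

$$B_G(x,y)=-\delta\sum_{i\in J}u_i\,\frac{x_{j(i)}\,y_{j(i)}}{u_{j(i)}^2}\,e_i,\qquad B_F=B-B_G.$$

The $i$th component of $B_F(x,x)$ is divisible by $x_i$. That of $B_G(x,x)$ is a multiple of $x_{j(i)}^2$ for $i\in J$, and is zero otherwise. So the two have no monomial in common.

We have $B_F(u,u)=(1+\delta)u$ and $B_G(u,u)=-\delta u$. Lemma 2.4 applies with $\sigma=1$ and $\lambda=1+2\delta$, and

$$\eta_-=\frac12-\frac{2\delta^2}{(1+2\delta)^2}<\frac12.$$

Since $h=\eta$, the assertion follows. □

**THEOREM 2.8.** *There is a universal constant $C$ such that, for every $N$ and every absolute norm on $\mathbb R^N$,*

$$\frac1{4\,d(X)^2}\le h^\star(X)\le\frac C{\sqrt{d(X)}}. \tag{19}$$

*Proof.* The lower bound follows from (11). For the upper bound we may assume that $d\ge5$, since $h^\star(X)\le1/2$. Choose a unit vector $u\ge0$ with $\sum u_i=d$. All its coordinates are at most $1$.

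*Case 1: the coordinates $u_i>1/d$ have sum at least $d/2$.* Their indices are covered by the sets $\{i:2^{-l-1}<u_i\le2^{-l}\}$ with $l\ge0$ and $2^{-l}>1/d$. Since $\sum_{l\ge0}2^{-l/8}<13$, one of these sets, say $J$, satisfies

$$u(J)\ge\omega^{1/8}d/26,\qquad\text{where }\omega=2^{-l}.$$

Take $T$ from Lemma 2.6 with $J'=J$. Lemma 2.5, with $B=T$, $k=1$ and $z=u_J$, gives

$$h^\star(X)\le\frac{21\,d^{3/2}\omega^{1/4}}{u(J)^2/2}\le\frac{42\cdot26^2}{\sqrt d}.$$

*Case 2: the coordinates $0<u_i\le1/d$ have sum at least $d/2$.* List them in decreasing order. Cut off three consecutive blocks $J_1,J_2,J_3$, ending each as soon as its sum reaches $d/8$. This is possible because each block has sum at most $d/8+1/d\le d/6$.

For $l=1,2$, apply Lemma 2.6 with $J=J_l$, $J'=J_{l+1}$ and $\omega=\min_{j\in J_l}u_j\le1/d$. We obtain maps $T_l$ with $\|T_l\|\le21d^{5/4}$. Put

$$T_3(x,y)=\frac1{d^2}\Big(\sum_{j\in J_3}x_j\Big)\Big(\sum_{j\in J_3}y_j\Big)u_{J_1},\qquad B=\frac{T_1+T_2}{21\,d^{5/4}}+T_3.$$

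By (10), $\|T_3\|\le1$, so $\|B\|\le3$. The three maps occupy disjoint sets of components, so their positive parts add. With $W=B^+(u,\cdot)$ and $g=d^{3/4}/(128\cdot21)$, we obtain

$$Wu_{J_1}\ge g\,u_{J_2},\qquad Wu_{J_2}\ge g\,u_{J_3},\qquad Wu_{J_3}\ge\tfrac1{64}\,u_{J_1}.$$

Hence $W^3u_{J_1}\ge(g^2/64)\,u_{J_1}$. Lemma 2.5 gives $h^\star(X)\le12\,g^{-2/3}$, which is a constant multiple of $d^{-1/2}$. □

**THEOREM 2.9.** *Let $\alpha=2-2/p$ for $1\le p\le2$ and $\alpha=1/2+1/p$ for $2\le p\le\infty$. Then, for all $N\ge1$,*

$$\tfrac15\,N^{-\alpha}\le h^\star(\ell_p^N)\le36\,N^{-\alpha}. \tag{20}$$

*Moreover, for each $p$ with $1<p\le3/2$,*

$$\lim_{N\to\infty}N^{\alpha}\,h^\star(\ell_p^N)=1. \tag{21}$$

*Proof.* We have $d(\ell_p^N)=N^{1-1/p}$. So Lemma 2.3 gives $\chi\le N^\alpha$ for $p\le2$ and $\chi\le\sqrt3N^\alpha$ for $p\ge2$. By (11), the lower bound in (20) holds, and the lower limit in (21) is at least $1$.

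For the upper bound in (20) we may assume that $N\ge2$. Let $k=\lfloor N/2\rfloor$ and $m=2k\ge2N/3$. Let $T$ be a symmetric bilinear map on $\mathbb R^k$ whose coefficients are random signs, independent apart from the symmetry. For Euclidean unit vectors $x,y,z$, Hoeffding's inequality gives

$$\mathbb P\big(|z\cdot T(x,y)|>6\sqrt k\big)\le2e^{-9k}.$$

The unit sphere has a $1/6$-net with at most $13^k$ points. The norm of a trilinear form is at most twice its largest modulus on triples from this net. Since $2\cdot13^{3k}e^{-9k}<1$, some $T$ has Euclidean norm at most $12\sqrt k$.

Let $x'$ and $x''$ be the first two blocks of $k$ coordinates of $x\in\mathbb R^N$, and put

$$B(x,y)=\big(T(x'-x'',y'-y''),\ T(x'-x'',y'-y'')\big),$$

with a zero appended if $N$ is odd. The Euclidean norm of $B$ is at most $24\sqrt m$. By Hölder's inequality, its norm on $\ell_p^N$ is at most $24m^{1/p}$ for $p\le2$ and $24m^{3/2-2/p}$ for $p\ge2$.

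Each of the first $m$ components of $B$ has $m^2/2$ coefficients equal to $1$ and $m^2/2$ equal to $-1$. So, for $u=m^{-1/p}(e_1+\dots+e_m)$,

$$B^+(u,u)=B^-(u,u)=\tfrac12m^{2-1/p}\,u.$$

Applying (14) with $B_F=B^+$ and $B_G=-B^-$ gives $h^\star(\ell_p^N)\le24m^{-\alpha}\le36N^{-\alpha}$.

It remains to bound the upper limit in (21). Let now $k$ be the largest prime with $k\le N$ and $k\equiv3\pmod4$. By the prime number theorem for arithmetic progressions, $k/N\to1$. By Paley's theorem [8], there is a matrix $H$ of order $m=k+1$ with entries $\pm1$ and orthogonal rows. We may assume that its first row and first column consist of ones. Deleting them leaves a $k\times k$ matrix $H_0$ whose row sums all equal $-1$. On the first $k$ coordinates define

$$B(x,y)_i=(H_0x)_i\,(H_0y)_i, \tag{22}$$

and let the other components be zero.

We have $\|Hx\|_\infty\le\|x\|_1$ and $\|Hx\|_2=\sqrt m\,\|x\|_2$. The Riesz-Thorin theorem gives $\|Hx\|_{p'}\le m^{1/p'}\|x\|_p$. For $p\le3/2$ we have $2p\le p'$, so Hölder's inequality gives $\|Hx\|_{2p}\le m^{1/(2p)}\|x\|_p$. The same bound holds for the submatrix $H_0$, and therefore $\|B\|\le m^{1/p}$.

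Each of the first $k$ components of $B$ has $k^2$ coefficients $\pm1$, with sum $1$. For $u=k^{-1/p}(e_1+\dots+e_k)$ we get

$$B^\pm(u,u)=\tfrac12(k^2\pm1)\,k^{-1/p}\,u.$$

Thus Lemma 2.4 applies to $B_F=B^+$, $B_G=-B^-$ with $\lambda=k^{2-1/p}$, and

$$h^\star(\ell_p^N)\le(k+1)^{1/p}\,k^{1/p-2}=(1+o(1))\,N^{-\alpha}.\qquad\square$$

**Remark 2.10.** (a) Both exponents in (19) are optimal. By (20), $h^\star(\ell_2^N)$ has order $N^{-1}=d^{-2}$, and $h^\star(\ell_\infty^N)$ has order $N^{-1/2}=d^{-1/2}$.

(b) The systems built from (22), with $N=k$ and $1<p\le3/2$, show how much can be gained over criteria of the type used in [1]. They have $M_0\ge\mu$ and $L_0\ge\nu$. By Remark 2.2, no criterion in $M_0,M,L_0,\eta$ covers any $\eta>1/(2\lambda)$. Lemma 2.3 gives convergence for $\eta\le(1-o(1))/\lambda$ as $k\to\infty$, while Lemma 2.4 gives divergence for some $\eta<1/\lambda$. On this family the guaranteed interval of $\eta$ can therefore be asymptotically doubled, from $1/(2\lambda)$ to $1/\lambda$, and no further.

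(c) The upper bounds in Theorems 2.7(b) and 2.9 come from well-defined sequences without a limit. The upper bound in Theorem 2.8 comes from singularity of $A(x_1)$.

(d) Our divergence and breakdown examples divide the terms within the equations. If only whole equations are frozen and the norm is absolute, Lemma 2.1 applies with $\Lambda=2K=2\beta\gamma$. It gives convergence for $h\le1/(2+\sqrt2)$ in every dimension. We do not determine the best constant for this smaller class.

## 3. A NUMERICAL EXAMPLE

Failure under Kantorovich's condition occurs already in the plane. Write points of $\mathbb R^2$ as $(a,b)$, take $x_0=(0,0)$, and let

$$P(a,b)=\begin{pmatrix}a-\frac25-\frac14(a^2+2ab-b^2)\\[3pt] b-\frac25-\frac14(b^2+2ab-a^2)\end{pmatrix},\qquad G(a,b)=\frac14\begin{pmatrix}b^2\\a^2\end{pmatrix},\qquad F=P-G.$$

The splitting is termwise and $P'(x_0)=I$. In the maximum norm, $\gamma=1$ and $\eta=2/5$. With $z=a+ib$ we have

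$$P=z-\tfrac25(1+i)-\tfrac14(1-i)z^2,$$

so in the Euclidean norm $\gamma=1/\sqrt2$ and $\eta=2\sqrt2/5$. In both norms $h=2/5<1/2$.

Newton's method, the modified Newton method and (INKM) all generate points $x_n=(s_n,s_n)$. The values of $s_n$ are as follows.

| $n$ | Newton | modified Newton | (INKM) |
|---|---|---|---|
| 1 | 0.400000 | 0.400000 | 2/5 |
| 2 | 0.533333 | 0.480000 | 3/5 |
| 3 | 0.552381 | 0.515200 | 2/5 |
| 4 | 0.552786 | 0.532716 | 3/5 |
| 5 | 0.552786 | 0.541893 | 2/5 |

The first two sequences converge to $1-1/\sqrt5=0.552786\ldots$ For (INKM), the recursion (15) reads

$$s_{n+1}=\frac{2/5-s_n^2}{1-3s_n/2}.$$

The eigenvalues $1-3s_n/2$ and $1-s_n/2$ of $A(x_n)$ are nonzero along the orbit, so the method is well defined and cycles exactly. Hence $h^\star(\ell_2^2)\le2/5$ and $h^\star(\ell_\infty^2)\le2/5$. In the $\ell_1$ norm the same system has $h=4/5$, in agreement with Theorem 2.7(a).
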